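# Duality gaps in separable composite semi-infinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Lagrangian duality gap of nonconvex problems with a second order stochastic dominance constraint, in which the cost and the random outcome are, up to affine terms, averages of $N$ separate blocks. For bounded costs, blocks bounded in $\mathscr L_p$, and a prescribed Slater margin, we determine the largest possible gap up to a constant factor, for every $p\in[1,\infty]$ and every positive continuous right-hand side. It has the Shapley–Folkman order $1/N$ exactly when $p=\infty$ and a certain effective benchmark has a bounded density. We then treat positive linear dominance of bounded $d$-dimensional outcomes, with blocks acting on $N$ disjoint, equally likely events. There the worst gap has order $1/N$ for $d\le2$ and $N^{-1/2-3/(2d)}$ for $d\ge4$. For $d=3$ its order lies between $\sqrt{\log N}/N$ and $(\log N)/N$.

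**Keywords:** semi-infinite optimization, composite optimization, stochastic dominance, duality gap, Shapley–Folkman theorem, discrepancy.

## 1. Introduction

Let $(\Omega,\mathscr F,P)$ be a probability space, let $X_0,\dots,X_N$ be nonempty convex sets in Banach spaces, and let $X$ be their product. Take continuously differentiable mappings $c_i:X_i\to\mathbb R$ and $h_i:X_i\to\mathscr L_1(\Omega,\mathscr F,P)$, of which $c_0$ and $h_0$ are affine, and put
$$
F(x)=c_0(x_0)+\frac1N\sum_{i=1}^Nc_i(x_i),\qquad H(x)=h_0(x_0)+\frac1N\sum_{i=1}^Nh_i(x_i).
$$
For a continuous function $v$ on $T=[a,b]$, let $G(W,t)=\mathbb E(t-W)_+-v(t)$. We study the problem
$$\min\ F(x)\tag{1}$$
$$\text{s.t. }\ G(H(x),t)\le0\quad\text{for all } t\in T,\tag{2}$$
$$x\in X,\tag{3}$$
under the normalization, for some $p\in[1,\infty]$,
$$
|c_i(x_i)|\le1\quad(0\le i\le N),\qquad \|h_i(x_i)\|_p\le1\quad(1\le i\le N).\tag{4}
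$$

This is a composite semi-infinite problem in the sense of Dentcheva and Ruszczyński (2007). Under a constraint qualification, they obtain multipliers at its local minima and identify them with utility functions. Their duality theorem (Theorem 2 there) requires $F$ and $H$ to be affine. We ask how much of it survives when the nonconvexity is spread over many small blocks, as in a portfolio of indivisible projects.

Theorems 1 and 2 give the exact order of the worst duality gap for a given Slater margin. Two cases illustrate the answer. To make strict feasibility possible, one can *truncate* the range of thresholds, as in the paper just cited: $v(t)=\mathbb E(t-Y_0)_+$, with a benchmark $Y_0$ such that $v(a)>0$. Alternatively, one can add a *tolerance* $\tau>0$ (see Hu, Homem-de-Mello and Mehrotra, 2012): $v(t)=\tau+\mathbb E(t-Y_0)_+$, with $a\le Y_0\le b$. For fixed $v$ and a fixed margin, the orders are as follows.

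| | $1\le p\le2$ | $2\le p<\infty$ | $p=\infty$ |
|---|---|---|---|
| truncation, any $Y_0$ | $N^{-(p-1)/p}$ | $N^{-1/2}$ | $N^{-1/2}$ |
| tolerance, $Y_0$ with bounded density | $N^{-2(p-1)/(p+1)}$ | $N^{-p/(p+1)}$ | $N^{-1}$ |

In particular, with bounds in $\mathscr L_1$ alone, the gap need not tend to zero. Section 4 treats vector outcomes and blocks acting on disjoint events. There the gap is governed by the dimension of the index set.

For $m$ separable constraints, the Shapley–Folkman theorem gives a gap of order at most $m/N$ (Aubin and Ekeland, 1976). Its refinements also concern finitely many coupling constraints (see, among others, Udell and Boyd, 2016; Bi and Tang, 2016; Kerdreux, Colin and d'Aspremont, 2017; and Dey and Xu, 2026). Random rounding (Cassels, 1975; Maurey's lemma in Pisier, 1981) does not depend on the dimension, and yields the upper bounds in the first row of the table. Bonnans et al. (2023) obtain a relaxation gap $O(1/N)$ for aggregates in a Hilbert space when the outer function has a Lipschitz gradient.

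Here the constraints form a continuum and the outer function has a kink. To improve on random rounding, we use the constraints at neighboring thresholds as a substitute for smoothness, and we cancel the first order errors at all thresholds at once by methods of discrepancy theory.

## 2. The duality gap. Lower bound

For a nonnegative measure $\mu$ on $T$, let
$$
L(x,\mu)=F(x)+\int_TG(H(x),t)\,\mu(dt).
$$
The *duality gap* is the optimal value of (1)–(3) minus $\sup_{\mu\ge0}\inf_{x\in X}L(x,\mu)$.

**Definition 1** *The problem has* margin $\delta>0$ *if some $\tilde x\in X$ satisfies $G(H(\tilde x),t)\le-\delta$ for all $t\in T$.*

This requires $\delta\le\tau:=\min_Tv$, so we assume that $\tau>0$. We denote by $\Gamma_N(v,p,\delta)$ the supremum of the gaps of all problems (1)–(3), on all probability spaces, that satisfy (4) and have margin $\delta$.

We first put $v$ into a normal form. Let $\bar v:\mathbb R\to\mathbb R$ be the supremum of all affine functions that have slope in $[0,1]$ and do not exceed $v$ on $[a,b]$. It is convex, equals $\tau$ on $(-\infty,a]$, and has slope $1$ on $[b,\infty)$. Hence
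$$
\bar v(t)=\tau+\mathbb E(t-Y)_+,\qquad t\in\mathbb R,\tag{5}
$$
for a random variable $Y$ with values in $[a,b]$, unique in law.

**Definition 2** *We call $Y$ the* effective benchmark. *Its* concentration function *is $Q(s)=\max_tP(t\le Y\le t+s)$.*

The function $t\mapsto\mathbb E(t-W)_+$ is convex with slopes in $[0,1]$. Therefore, for $\eta\ge0$,
$$
G(W,\cdot)\le-\eta\ \text{ on }T\iff \mathbb E(t-W)_+\le\bar v(t)-\eta\ \text{ for all }t\in\mathbb R.\tag{6}
$$
Covering an interval by shorter ones gives, for $s,u>0$,
$$
Q(us)\le\lceil u\rceil Q(s),\qquad Q(s)\ge\frac{s}{s+b-a}.\tag{7}
$$
Put $r=\min(p,2)$ and $\sigma=N^{1/r-1}$, and define
$$
R_N=\sup\big\{sq:\ s>0,\ \ 0<q\le Q(s),\ \ s\,q^{1/p}\le\sigma\big\}.\tag{8}
$$
Thus $R_N=\sigma Q(\sigma)$ for $p=\infty$, and $R_N=1$ for $p=1$. The choice $s=N^{-1/2}$, $q=Q(s)$ gives the first of the inequalities
$$
\frac1{(1+b-a)N}\le R_N\le\sigma.\tag{9}
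$$

**Theorem 1** *Let $1\le p\le\infty$, $N\ge1$ and $0<\delta\le\tau$. There is a problem* (1)–(3) *with right-hand side $v$, satisfying* (4) *and having margin $\delta$, whose duality gap is at least*
$$
2^{-15}\min(1,R_N/\delta).
$$
*In this problem $\Omega$ is finite, $X$ is a box, $H$ is affine, and $F$ is concave quadratic.*

*Proof.* Choose $(s,q)$ admissible in (8) with $sq\ge R_N/2$, and set
$$
\pi=\min\Big(\frac q{256},\frac{8\delta}s\Big),\qquad \kappa=\frac{\pi s}{16}=\min\Big(\frac{sq}{2^{12}},\frac\delta2\Big).
$$
By (7), some interval $[t_1,t_2]\subset[a,b]$ of length at most $s/128$ contains $Y$ with probability at least $2\pi$. Let $\beta=P(Y\le t_2)$ and $\alpha=\beta-\pi$, so that $\alpha\ge P(Y<t_1)+\pi$.

By (5), $\bar v$ has a supporting line $\ell_\beta$ of slope $\beta$ at $t_2$, and a supporting line $\ell_\alpha$ of slope $\alpha$ at some $t_\alpha\in[t_1,t_2]$. They meet at a point $t_0\in[t_\alpha,t_2]$. The slope of $\bar v-\ell_\alpha$ on $(t_\alpha,t_2)$ is at most $\pi$. Consequently,
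$$
\ell_\alpha(t_0)\ge\bar v(t_\alpha)\ge\delta,\qquad \bar v(t_0)-\ell_\alpha(t_0)\le\frac{\pi s}{128}=\frac\kappa8.\tag{10}
$$

Let $X=[0,1]\times[-1,1]^N$, and write
$$
\bar x=\frac1N\sum_{i=1}^Nx_i,\qquad V(x)=\frac1N\sum_{i=1}^N(x_i-\bar x)^2\in[0,1].
$$
We need centered random variables $\xi_1,\dots,\xi_N$, with $\|\xi_i\|_p\le1$ and $\sum_i\xi_i=0$, such that $\zeta(x)=\frac1N\sum_{i\ge1}x_i\xi_i$ satisfies
$$
\mathbb E|\zeta(x)|\ge\sigma V(x)/4.\tag{11}
$$
For $p\ge2$, take independent random signs $\varepsilon_i$ with average $\bar\varepsilon$, and let $\xi_i=(\varepsilon_i-\bar\varepsilon)/2$. Then $\zeta(x)=\frac1{2N}\sum_i(x_i-\bar x)\varepsilon_i$, and Khintchine's inequality gives $\mathbb E|\zeta(x)|\ge\sigma\sqrt{V(x)/12}$, which implies (11). For $p<2$, take $J$ uniform on $\{1,\dots,N\}$, and let $\xi_i=N^{1/p}(\mathbb 1_{\{J=i\}}-1/N)/2$. Then $\zeta(x)=\sigma(x_J-\bar x)/2$, and (11) follows from $|x_J-\bar x|\le2$.

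Let $A_-,A_0,A_+$ be a partition of $\Omega$, independent of $(\xi_i)$, with probabilities $\alpha,\pi,1-\beta$. Define
$$
c_0(x_0)=x_0,\qquad h_0(x_0)=\Big(t_0-\frac{\ell_\alpha(t_0)-\delta x_0}{\alpha}\Big)\mathbb 1_{A_-}+t_0\mathbb 1_{A_0}+b\mathbb 1_{A_+},
$$
and, for $i\ge1$,
$$
c_i(x_i)=\frac\kappa\delta\Big(1-x_i^2-\frac{x_i}2\Big),\qquad h_i(x_i)=x_i\Big(\frac s{2\sigma}\xi_i\mathbb 1_{A_0}-\frac\kappa\alpha\mathbb 1_{A_-}\Big).
$$
Since $\kappa\le\delta/2$, we have $|c_i|\le1$. Since $\alpha\ge\pi$ and $s\pi^{1/p}\le\sigma\le1$, we have $\|h_i(x_i)\|_p\le\frac12+\frac1{16}$. Thus (4) holds. For $t\in[a,b]$,
$$
\mathbb E(t-H(x))_+=\big(\ell_\alpha(t)-\delta x_0+\kappa\bar x\big)_++\pi\,\mathbb E\Big(t-t_0-\frac s{2\sigma}\zeta(x)\Big)_+.\tag{12}
$$
At $\tilde x=(1,0,\dots,0)$, this equals $(\ell_\alpha(t)-\delta)_+$ for $t\le t_0$, and $\ell_\beta(t)-\delta$ for $t\ge t_0$. So the problem has margin $\delta$.

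Consider the two points $x^\pm=\pm(0,1,\dots,1)$. At both of them $\zeta=0$, and $F(x^+)+F(x^-)=0$. The average of (12) over these points is at most $\max(\ell_\alpha(t),\kappa)$ for $t\le t_0$, and equals $\ell_\beta(t)$ for $t\ge t_0$. In both cases it is at most $v(t)$. Hence $L(x^+,\mu)+L(x^-,\mu)\le0$ for every $\mu\ge0$, and the dual value is at most $0$.

Now let $x$ be feasible. As $\zeta(x)$ is centered, (11) shows that the last term of (12) is at least $\kappa V(x)$ at $t=t_0$. By (6) and (10),
$$
\frac\delta\kappa\,x_0\ge\bar x+V(x)-\frac18.
$$
On the other hand,
$$
\frac\delta\kappa F(x)=\frac\delta\kappa\,x_0+\big(1-\bar x^2-V(x)\big)-\frac{\bar x}2,
$$
and the first two terms on the right are nonnegative. If $\bar x\le-1/2$, the right side is therefore at least $1/4$. If $\bar x\ge-1/2$, it is at least $\frac78+\frac{\bar x}2-\bar x^2\ge\frac38$. The gap is thus at least $\kappa/(4\delta)\ge2^{-15}\min(1,R_N/\delta)$. ■

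Because $H$ is affine and the margin is positive, this example satisfies the differential constraint qualification of Dentcheva and Ruszczyński (2007, Definition 2) at every feasible point.

## 3. The upper bound

We now show that Theorem 1 is sharp. Neither differentiability nor the convexity of $X_1,\dots,X_N$ is used, so the upper bounds also cover integer decisions. The letters $C$ and $c$ denote positive constants that may change from line to line.

The first lemma reduces the task to rounding. It holds for any compact index set $T$.

**Lemma 1** *Suppose that the problem has margin $\delta\le1$. Let $\mathscr D\subset[-2,2]\times\mathscr C(T)$ be a convex set containing $\big(F(x),G(H(x),\cdot)\big)$ for all $x\in X$, and let $\eta>0$. Assume that for every $(f,g)\in\mathscr D$ with $g\le-\eta$ there is a feasible $x$ with $F(x)\le f+\eta$. Then the gap is at most $\min(4,5\eta/\delta)$.*

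*Proof.* The choice $\mu=0$ bounds the gap by $4$, so let $\eta<\delta$. Put $f^*=\inf\{f:(f,g)\in\mathscr D,\ g\le0\}$. By convex duality under Slater's condition (Luenberger, 1969, Section 8.6), some $\mu\ge0$ satisfies $f+\int g\,d\mu\ge f^*$ on $\mathscr D$. Thus the dual value is at least $f^*$.

Take $(f,g)\in\mathscr D$ with $g\le0$, and mix it with the pair given by $\tilde x$, assigning weight $\eta/\delta$ to the latter. The assumption applies to the mixture and yields a feasible $x$ with $F(x)\le f+4\eta/\delta+\eta$. Let $f$ tend to $f^*$. ■

The next two lemmas are standard tools of discrepancy theory, and we include their short proofs. The first is the partial coloring method (see Spencer, 1985) in the Gaussian form of Gluskin (1989) and Giannopoulos (1997). A *partial coloring* is a vector $\chi\in\{-1,0,1\}^n$ with at least $n/10$ nonzero entries. We write $\gamma$ for the standard Gaussian measure on $\mathbb R^n$.

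**Lemma 2** *Let $K_1,\dots,K_m\subset\mathbb R^n$ be closed, convex and symmetric, with $\prod_j\gamma(K_j)\ge e^{-n/8}$. Then $2\bigcap_jK_j$ contains a partial coloring.*

*Proof.* Let $K=\bigcap_jK_j$. The Gaussian correlation inequality (Royen, 2014) gives $\gamma(K)\ge\prod_j\gamma(K_j)$. By symmetry, $\gamma(K+\varepsilon/2)\ge e^{-n/8}\gamma(K)\ge e^{-n/4}$ for all $\varepsilon\in\{-1,1\}^n$. Some point therefore lies in at least $2^ne^{-n/4}$ of these translates.

By Hoeffding's inequality, a Hamming ball of radius $n/10$ has at most $2^ne^{-0.32n}$ elements. Hence two intersecting translates correspond to vectors $\varepsilon,\varepsilon'$ that differ in more than $n/10$ places. Take $\chi=(\varepsilon-\varepsilon')/2$. ■

The second is a version of the halving argument of Lovász, Spencer and Vesztergombi (1986).

**Lemma 3** *Let $B$ be a convex symmetric set in a space with a seminorm $\|\cdot\|$, and let $0<\alpha<1$. Suppose that for all $n\ge N$ and $z_1,\dots,z_n\in B$ there are signs with $\|\sum_j\varepsilon_jz_j\|\le(n/N)^\alpha$. Then for any $B_1,\dots,B_N\subset B$ and $\bar z_i\in\operatorname{conv}B_i$ there are $z_i\in B_i$ with $\|\sum_i(z_i-\bar z_i)\|\le C_\alpha$.*

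*Proof.* With a total error of at most $1$, replace each $\bar z_i$ by the average of a list of $2^k$ elements of $B_i$, for a large $k$. Split each list into pairs $z,z'$. Apply the assumption to the $N2^{k-1}$ vectors $(z-z')/2\in B$, and keep from each pair the element indicated by its sign. This halves the lists and changes the sum of their averages by at most $2^{-(1-\alpha)(k-1)}$. Repeat until each list has one element, and sum the geometric series. ■

For an event $A$ of positive probability, let $\|g\|_{p,A}=\mathbb E[\,|g|^p\mid A]^{1/p}$.

**Lemma 4** *Let $1<p<\infty$ and $r=\min(p,2)$. Let $W$ be a random variable, and let $A_1=\Omega,A_2,\dots,A_m$ be events of positive probability. Suppose that $|\beta_j|\le1$ and $\|g_j\|_{p,A_k}\le1$ for $j\le n$, $k\le m$. Then there are signs such that $\beta=\sum_j\varepsilon_j\beta_j$ and $g=\sum_j\varepsilon_jg_j$ satisfy*
$$
|\beta|+\sup_t\big|\mathbb E[g\mathbb 1_{\{W<t\}}]\big|\le C_p,\qquad \max_k\|g\|_{p,A_k}\le C_p(n+m)^{1/r}.\tag{13}
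$$

*Proof.* Put $\vartheta=(1-1/p)/6$. It suffices to find a partial coloring for which the two left sides in (13) are at most
$$
Cn^{-\vartheta}\qquad\text{and}\qquad Cn^{1/r-1/4}(n+m)^{1/4},\tag{14}
$$
respectively. Indeed, we can then repeat the construction on the uncolored indices. Their number falls by a factor of at least $10/9$ in each round, so the bounds (14) sum to (13). We may also assume that $n$ exceeds a constant depending on $p$, since otherwise any signs satisfy (14).

The sets in Lemma 2 will be of three kinds. First, let
$$
K_k=\Big\{y\in\mathbb R^n:\big\|\textstyle\sum_jy_jg_j\big\|_{p,A_k}\le\lambda n^{1/r}\Big\}.
$$
The space $\mathscr L_p$ has type $r$, and all moments of the norm of a Gaussian vector are comparable (Ledoux and Talagrand, 1991, Section 9.2 and Corollary 3.2). Hence $\int\|\sum_jy_jg_j\|_{p,A_k}^4\,\gamma(dy)\le Cn^{4/r}$, and $\gamma(K_k)\ge1-C\lambda^{-4}$. If $\lambda$ is a sufficiently large multiple of $(1+m/n)^{1/4}$, then $\prod_k\gamma(K_k)\ge e^{-n/16}$.

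Next, after enlarging the probability space, we may assume that there is a uniform variable $U$ such that each $\{W<t\}$ almost surely equals a sublevel set of $U$. Parametrize these sublevel sets as $D_u$, $0\le u\le1$, so that $\mathbb E[(1+\frac1n\sum_j|g_j|)\mathbb 1_{D_u}]$ is proportional to $u$. The factor of proportionality is at most $2$.

Let $z(u)\in\mathbb R^n$ have entries $\mathbb E[g_j\mathbb 1_{D_u}]$. By the choice of parametrization and by Hölder's inequality,
$$
|z(u)-z(u')|_1\le2n|u-u'|,\qquad |z(u)-z(u')|_\infty\le2|u-u'|^{6\vartheta}.\tag{15}
$$
Multiplying these bounds shows that $|z(u)-z(u')|_2\le2n^{-2\vartheta}$ whenever $|u-u'|\le n^{\vartheta-1}$.

Take uniform grids in $[0,1]$: a coarse one with $\lceil n^{1-\vartheta}\rceil$ steps and a fine one with $n^2$ steps. The other two kinds of sets are slabs $\{y:|\langle y,z\rangle|\le n^{-\vartheta}\}$, for the following vectors $z$.

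- The vector $(\beta_j)_j$, and $z(u)$ for each coarse point $u$. These have length at most $\sqrt n$, so each slab has measure at least $1/(3n)$. The product of the measures is $e^{-o(n)}$.
- The vector $z(u)-z(u')$ for each fine point $u$, where $u'$ is a nearest coarse point. Each slab has measure at least $1-2\exp(-n^{2\vartheta}/8)$. The product tends to $1$.

For large $n$, Lemma 2 applies. It gives a partial coloring $\chi$ that satisfies the second bound in (14), together with $|\sum_j\chi_j\beta_j|\le2n^{-\vartheta}$ and $|\langle\chi,z(u)\rangle|\le4n^{-\vartheta}$ on the fine grid. By (15), passing to an arbitrary $u$ adds at most $2/n$. ■

**Theorem 2** *Let $1\le p\le\infty$ and $0<\delta\le\min(1,\tau)$. Every problem* (1)–(3) *that satisfies* (4) *and has margin $\delta$ has duality gap at most $C\min(1,R_N/\delta)$, where $C$ depends only on $p$ and $b-a$. Thus*
$$
2^{-15}\min(1,R_N/\delta)\le\Gamma_N(v,p,\delta)\le C\min(1,R_N/\delta).
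$$

*Proof.* For $p=1$ we have $R_N=1$, and the bound $4$ suffices. Let $p>1$. We apply Lemma 1 to the convex set of pairs $(f,g)$ such that $g\ge G(W,\cdot)$ for some $W$ with
$$
(f,W)\in\operatorname{conv}\{(F(x),H(x)):x\in X\}.
$$
Fix such a pair $(f,W)$ with $G(W,\cdot)\le-\eta$. Since $c_0$ and $h_0$ are affine, there is $x_0\in X_0$ with
$$
(f,W)=\big(c_0(x_0),h_0(x_0)\big)+\frac1N\sum_{i=1}^N\bar z_i,\qquad \bar z_i\in\operatorname{conv}\{(c_i(x_i),h_i(x_i)):x_i\in X_i\}.
$$

If $p<\infty$, put $\bar p=p$ and use the single event $A_1=\Omega$. If $p=\infty$, put $\bar p=4$. In that case also use each event $\{j\sigma\le W<(j+1)\sigma\}$, $j\in\mathbb Z$, that has positive probability and whose interval meets $[a-2,b+2]$. In both cases the number of events is at most $CN$.

Lemma 4, with exponent $\bar p$, verifies the assumption of Lemma 3 with $\alpha=1/r$, for a suitable constant multiple of the seminorm
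$$
(\beta,g)\mapsto|\beta|+\sup_t\big|\mathbb E[g\mathbb 1_{\{W<t\}}]\big|+N^{-1/r}\max_k\|g\|_{\bar p,A_k}.
$$
We obtain $x\in X$, with the above $x_0$, such that $Z=H(x)-W$ satisfies
$$
|F(x)-f|+\sup_t\big|\mathbb E[Z\mathbb 1_{\{W<t\}}]\big|\le\frac CN,\qquad \max_k\|Z\|_{\bar p,A_k}\le C\sigma.\tag{16}
$$
Fix $t\in[a,b]$. The inequality $(y-z)_+\le y_+-z\mathbb 1_{\{y>0\}}+(|z|-|y|)_+$ gives
$$
\mathbb E(t-H(x))_+\le\mathbb E(t-W)_++\mathbb E\big(|Z|-|t-W|\big)_++\frac CN.\tag{17}
$$

The middle term can be large, because $W$ may be concentrated near $t$. But then the constraints at neighboring thresholds force slack at $t$. To see this, use the identity
$$
y_++\tfrac12(u-|y|)_+=\tfrac12\big[(y+u)_++(y-u)_+\big],\qquad u>0.
$$
Apply it to $y=t-W$, use (6) at $t\pm u$, and apply it again to $y=t-Y$. This yields
$$
\begin{aligned}
\mathbb E(t-W)_++\tfrac12\mathbb E(u-|t-W|)_+&\le\bar v(t)-\eta+\tfrac12\mathbb E(u-|t-Y|)_+\\
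&\le v(t)-\eta+uQ(u).
\end{aligned}\tag{18}
$$

Suppose first that $p<\infty$. Let $s_*=\sup\{s>0:s^pQ(s)\le\sigma^p\}$ and $s=s_*/2$. Both $(s,Q(s))$ and $(4s,(\sigma/4s)^p)$ are admissible in (8), so
$$
sQ(s)\le R_N,\qquad \sigma^ps^{1-p}\le4^{p-1}R_N.
$$
We have $(|z|-|y|)_+\le\frac12(2s-|y|)_++s^{1-p}|z|^p$. Insert this into (17), and use (18) with $u=2s$, together with (7), (9) and (16). The result is
$$
G(H(x),t)\le-\eta+CR_N.\tag{19}
$$

Suppose now that $p=\infty$. Then $|Z|\le2$, so $(|Z|-|t-W|)_+$ vanishes almost surely outside the disjoint events $A_k$, $k\ge2$. If the interval defining $A_k$ is at distance $\varrho$ from $t$, then (16) bounds the conditional expectation of this quantity by $C\min(\sigma,\sigma^4/\varrho^3)$. On $A_k$ we have $|t-W|\le\varrho+\sigma$. Therefore, for some constant $C_1\ge1$,
$$
\mathbb E\big(|Z|-|t-W|\big)_+\le C_1\sigma\,\mathbb E\big(1+|t-W|/\sigma\big)^{-3}.
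$$
Average (18) over an independent random $u>0$ with $P(u>y)=(1+y/(6C_1\sigma))^{-4}$. For this distribution,
$$
\tfrac12\mathbb E(u-|y|)_+=C_1\sigma\Big(1+\frac{|y|}{6C_1\sigma}\Big)^{-3}\ge C_1\sigma\Big(1+\frac{|y|}\sigma\Big)^{-3},
$$
while (7) gives $\mathbb E[uQ(u)]\le Q(\sigma)\,\mathbb E[u(1+u/\sigma)]\le C\sigma Q(\sigma)$. Together with (17) and (9), this proves (19) again.

The constants do not depend on $\eta$. If $\eta$ is a sufficiently large multiple of $R_N$, then $x$ is feasible and $F(x)\le f+\eta$. Lemma 1 completes the proof. ■

**Corollary 1** *Fix $v$, $p$ and $0<\delta\le\min(1,\tau)$, and let $N\to\infty$.*

(i) *If $v(t)=\mathbb E(t-Y_0)_+$ on $[a,b]$ for some $Y_0\in\mathscr L_1$, then $\Gamma_N\asymp\sigma$.*

(ii) *If $Q(s)\asymp s^\alpha$ as $s\downarrow0$, where $0<\alpha\le1$, then $\Gamma_N\asymp\sigma^{p(1+\alpha)/(p+\alpha)}$. For $p=\infty$ the exponent is $1+\alpha$.*

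(iii) *We have $\Gamma_N=O(1/N)$ if and only if $p=\infty$ and the effective benchmark has a bounded density.*

*Proof.* In (i), the effective benchmark is $Y=\min(b,\max(a,Y_0))$. Since $v(a)=\tau>0$, it has an atom at $a$. Take $s=\sigma$ and $q=P(Y=a)$ in (8), and use (9).

Part (ii) is immediate for $p=\infty$. For $p<\infty$, admissible pairs satisfy $sq\le\min(Cs^{1+\alpha},\sigma^ps^{1-p})$, and the pair $s=\sigma^{p/(p+\alpha)}$, $q=cs^\alpha$ is admissible.

By (7), the lower bound in (ii) with $\alpha=1$ holds for every $v$. This excludes the order $1/N$ when $p<\infty$. For $p=\infty$, that order is equivalent to $Q(s)=O(s)$, which means that the distribution function of $Y$ is Lipschitz continuous. ■

The table in the introduction consists of (i) and of (ii) with $\alpha=1$. Truncation creates an atom in the effective benchmark, however smooth the law of $Y_0$ may be. A tolerance does not.

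## 4. Application to problems with multivariate dominance constraints

Suppose now that $\Omega$ is partitioned into events $\Omega_1,\dots,\Omega_N$ of probability $1/N$, and that the decision $x_i$ is used when $\Omega_i$ is observed. Let
$$
F(x)=\frac1N\sum_{i=1}^Nc_i(x_i),\qquad H(x)=\sum_{i=1}^N\mathbb 1_{\Omega_i}h_i(x_i),\tag{20}
$$
where $|c_i|\le1$ and $h_i(x_i)$ is a random vector with values in $[-1,1]^d$. It need not be constant on $\Omega_i$.

Let $S$ be the unit simplex in $\mathbb R^d$, and let $T=S\times[a,b]$ with $[a,b]\subset[-1,1]$. For continuous $v:T\to\mathbb R$, put
$$
G(W,\theta)=\mathbb E(t-\langle w,W\rangle)_+-v(\theta),\qquad\theta=(w,t)\in T.\tag{21}
$$
When $v(w,t)=\mathbb E(t-\langle w,Y_0\rangle)_+$, constraint (2) is the positive linear dominance constraint of Dentcheva and Ruszczyński (2009).

For a signed measure or a density $\nu$, write
$$
\Phi\nu(w,t)=\int(t-\langle w,y\rangle)_+\,\nu(dy).
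$$
Then $G(H(x),\cdot)=\frac1N\sum_i\Phi\nu_i-v$, where $\nu_i$ is the conditional law of $h_i(x_i)$ on $\Omega_i$. Each constraint is now separable, and the remaining obstacle is their number. Define, for $N\ge2$,
$$
\rho_N=\begin{cases}N^{-1},&d\le2,\\ N^{-1}\log N,&d=3,\\ N^{-1/2-3/(2d)},&d\ge4.\end{cases}
$$
The last exponent is known from the approximation of zonoids by zonotopes (Bourgain, Lindenstrauss and Milman, 1989; Matoušek, 1996; Siegel, 2023). The interpolation argument in the next proof is adapted from the last two papers.

**Theorem 3** *If problem* (1)–(3) *with data* (20)–(21) *has margin $\delta\le1$, then its duality gap is at most $C_d\,\rho_N/\delta$.*

*Proof.* Let $B$ be the set of pairs $(\beta,\Phi\nu)$, where $|\beta|\le1$ and $\nu$ is a signed measure on $[-1,1]^d$ of total variation at most $1$. Use the norm $|\beta|+\max_T|g|$ on pairs $(\beta,g)$. We claim that any $n$ elements $(\beta_j,g_j)=(\beta_j,\Phi\nu_j)$ of $B$ have a partial coloring whose sum has norm at most $Cn^{1/2-3/(2d)}$.

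Given the claim, iteration yields signs whose sum has norm at most $Cn\rho_n$. For $n\ge N$, this is at most $CN\rho_N(n/N)^{1/2}$. By Lemma 3, every point of the convex hull of the pairs $\big(F(x),G(H(x),\cdot)\big)$ is within $C\rho_N$ of such a pair. Lemma 1 then gives the theorem.

To prove the claim, we may assume that $n$ is large. The $g_j$ are uniformly Lipschitz, so we may replace $T$ by a finite $n^{-2}$-net, at a cost of $C/n$.

Let $\lambda$ be the law of $e_l+u\mathbf 1$, where $e_l$ is a uniformly chosen coordinate vector, $\mathbf 1=(1,\dots,1)$, and $u$ is independent and uniform on $[-2,1]$. Choose a probability measure $\bar\nu\ge\frac12\lambda+\frac1{2n}\sum_j|\nu_j|$. With $D_\theta=\{y:\langle w,y\rangle<t\}$, define
$$
\varrho(\theta,\theta')=\bar\nu(D_\theta\mathbin\triangle D_{\theta'}).
$$
The term $\lambda$ ensures that $|\theta-\theta'|\le C\varrho(\theta,\theta')$.

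We use Haussler's packing lemma for half-spaces (Haussler, 1995; Matoušek, 1999, Lemma 5.14). It states that, for any probability measure on $\mathbb R^d$, a family of half-spaces whose pairwise symmetric differences have measure at least $\epsilon$ has at most $C_d\epsilon^{-d}$ members. Thus $(T,\varrho)$ has $2^{-k}$-nets with at most $C2^{kd}$ points. Linking each net point to a nearest point of the preceding net gives nested partitions of $T$. The partition of level $k$ has at most $C2^{kd}$ cells, of diameter at most $4\cdot2^{-k}$. Level $0$ is $\{T\}$, and the last level consists of singletons.

In each cell, choose points spanning a simplex of maximal volume in the affine hull of the cell, and call them its vertices. There are at most $d+1$ of them. By Cramer's rule, every point of the cell is an affine combination of the vertices with coefficients in $[-1,1]$. Let $I_kg$ be the function that is affine on each cell of level $k$ and agrees with $g$ at its vertices.

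Let $\theta$ lie in a cell of level $k$ with vertices $\theta_l$. For $y\in[-1,1]^d$, the interpolation error of $(w,t)\mapsto(t-\langle w,y\rangle)_+$ at $\theta$ is at most $C2^{-k}$. It vanishes unless $y\in E=\bigcup_l(D_\theta\mathbin\triangle D_{\theta_l})$. Since $|\nu_j|(E)\le1$ and $\sum_j|\nu_j|(E)\le Cn2^{-k}$, we get
$$
\sum_j|g_j(\theta)-I_kg_j(\theta)|^2\le Cn2^{-3k}.
$$

Associate with level $k\ge1$ the vectors $\big(g_j(\theta)-I_{k-1}g_j(\theta)\big)_j$, where $\theta$ is a vertex of level $k$. Associate with level $0$ the vector $(\beta_j)_j$ and the vectors $(g_j(\theta))_j$ at the vertices of $T$. Level $k$ then has at most $C2^{kd}$ vectors, each of length at most $C_0\sqrt n\,2^{-3k/2}$.

Fix a small $\epsilon=\epsilon(d)>0$, and choose $k_0$ with $2^{k_0d}\le\epsilon n<2^{(k_0+1)d}$. For each vector $z$ of level $k$, take the slab
$$
\big\{y\in\mathbb R^n:|\langle y,z\rangle|\le C_0\sqrt n\,2^{-3k_0/2-|k-k_0|}\big\}.
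$$
The negative logarithm of its Gaussian measure is at most $C(1+k_0-k)$ for $k\le k_0$, and at most $C\exp(-2^{k-k_0-1})$ for $k>k_0$. The sum over all slabs is at most $C2^{k_0d}$, which is at most $n/8$ for small $\epsilon$.

Let $\chi$ be given by Lemma 2, and put $g=\sum_j\chi_jg_j$. The function $I_kg-I_{k-1}g$ is affine on each cell of level $k$, and its values at the vertices are the numbers $\langle\chi,z\rangle$. Summing these differences and $I_0g$ gives $\max|g|\le C\sqrt n\,2^{-3k_0/2}$. The same bound holds for $|\sum_j\chi_j\beta_j|$. This proves the claim. ■

The lower bound uses one benchmark for all $N$. Its proof is an $\mathscr L_2$ argument in the tradition of Roth (1954) and of Bourgain, Lindenstrauss and Milman (1989).

**Theorem 4** *Let $[a,b]=[0,1]$ and $v(w,t)=\mathbb E(t-\langle w,Y_0\rangle)_+$, where $Y_0$ equals $-\mathbf 1$ with probability $1/2$ and is otherwise uniform on $[0,1]^d$. For every sufficiently large $N$ there is a problem with data* (20)–(21), *affine $H$, concave quadratic $F$ and margin $1/2$, whose duality gap is at least $c_d\rho_N$ if $d\ne3$, and at least $c\sqrt{\log N}/N$ if $d=3$.*

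*Proof.* We shall choose functions $m_i,f_i$ on $[0,1]^d$ such that $m_i\pm f_i$ are probability densities and $\frac1N\sum_im_i=1$. Split each $\Omega_i$ into two equally likely halves. On the second half, let $U_i^\pm$ be random vectors with conditional densities $m_i\pm f_i$.

The $i$th decision is $(u_i,x_i)\in[0,1]\times[-1,1]$, with cost $(u_i+1-x_i^2)/2$. Its outcome is $(u_i-1)\mathbf 1$ on the first half, and
$$
\frac{1+x_i}2U_i^++\frac{1-x_i}2U_i^-
$$
on the second. If $x=\varepsilon$ is a vector of signs, the constraint function equals
$$
\frac1{2N}\Big(\sum_i\varepsilon_i\Phi f_i-\sum_iu_i\Big).
$$
The two points with $u=0$ and $x=\pm(1,\dots,1)$ have zero cost and opposite constraint functions, so the dual value is at most $0$. By convexity, the point with all $u_i=1$ and $x=0$ gives margin $1/2$.

Replacing $x_i$ by a nearest sign moves each coordinate of the outcome by at most $1-x_i^2$. Hence at every feasible point some signs satisfy $\sum_i\varepsilon_i\Phi f_i\le2NF$ on $T$. The gap is therefore at least
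$$
\frac1{2N}\min_\varepsilon\max_T\Phi f,\qquad\text{where } f=\sum_i\varepsilon_if_i.\tag{22}
$$

Let $\phi\ge0$ be a smooth even function, supported in so small a part of $(-\frac12,\frac12)^d$ that its Fourier transform is positive on $[2\pi,4\pi]^d$. Let $\psi$ be a nonzero multiple of $\Delta^d\phi$ with $|\psi|\le1$, where $\Delta$ is the Laplacian. Then $\psi$ is even and annihilates affine functions. Moreover, $|\hat\psi(z)|\le C\min(1,|z|^{2d})$ everywhere, and $|\hat\psi|\ge c$ on $[2\pi,4\pi]^d$.

For an even integer $M$, divide $[0,1]^d$ into $M^d$ equal cubes $J$ with centers $y_J$, and put $\psi_J(y)=\psi(M(y-y_J))$. The reflection $y\mapsto\mathbf 1-y$ groups the cubes into pairs $\{J,J'\}$. To each pair assign one block, with
$$
m_i=\tfrac12M^d\,\mathbb 1_{J\cup J'},\qquad f_i=\tfrac12M^d(\psi_J-\psi_{J'}).
$$
We call these $M^d/2$ blocks the *layer* $M$. Their functions $m_i$ have average $1$. We shall use one or several layers, and give all remaining blocks $m_i=1$ and $f_i=0$.

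Fix any signs. The function $f$ in (22) annihilates affine functions and is odd under the reflection. Thus $\Phi f(w,\cdot)$ vanishes outside $[0,1]$, and $\Phi f(w,1-t)=-\Phi f(w,t)$. In particular, $\max_T\Phi f=\max_T|\Phi f|$.

The Fourier transform of $\Phi f(w,\cdot)$ is $-\hat f(\xi w)/\xi^2$. Apply Plancherel's theorem, integrate over $w\in S$, and substitute $z=\xi w$ for $\xi>0$. This gives
$$
\big(\max_T\Phi f\big)^2\ge c\int_{\mathbb R^d_+}|\hat f(z)|^2\,|z|^{-d-3}\,dz.\tag{23}
$$
The contribution of layer $M$ to $\hat f$ is
$$
\Psi_M(z)=\tfrac12\hat\psi(z/M)\sum_J\pm e^{-\mathrm i\langle z,y_J\rangle}.
$$
Whatever the signs, the sum has mean square $M^d$ on every axis-parallel cube of side $2\pi M$. Hence, on $Z_M=[2\pi M,4\pi M]^d$,
$$
\|\Psi_M\|_{\mathscr L_2(Z_M)}\ge cM^d.\tag{24}
$$
With a single layer, (23) and (24) give $\max_T\Phi f\ge cM^{(d-3)/2}$. For $d\le2$, take $M=2$. For $d\ge4$, take the largest even $M$ with $M^d\le N$. Then (22) proves the assertion in these cases.

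For $d=3$, use the layers $M_k=\Lambda^k$, $k=1,\dots,K$, where $\Lambda$ is a large even constant. The $N$ blocks accommodate $K\ge c\log N$ such layers. If $j<k$, then $Z_{M_k}$ is a union of cubes of side $2\pi M_j$, and so
$$
\|\Psi_{M_j}\|_{\mathscr L_2(Z_{M_k})}\le CM_k^{3/2}M_j^{3/2}=CM_k^3\Lambda^{-3(k-j)/2}.
$$
If $j>k$, then $Z_{M_k}$ lies in one such cube, and so
$$
\|\Psi_{M_j}\|_{\mathscr L_2(Z_{M_k})}\le C(M_k/M_j)^6M_j^3=CM_k^3\Lambda^{-3(j-k)}.
$$
These constants do not depend on $\Lambda$. For large $\Lambda$, the sum over $j\ne k$ is at most half of the lower bound (24). Each of the $K$ disjoint cubes $Z_{M_k}$ then contributes at least a positive constant to the integral in (23). Thus $\max_T\Phi f\ge c\sqrt K$, and (22) completes the proof. ■

**Corollary 2** *The duality gaps of all problems with data* (20)–(21) *and margin $1/2$ admit a common bound $O(1/N)$ if and only if $d\le2$.*

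Theorems 3 and 4 determine the order of the worst gap for every $d\ne3$. For $d=3$ the two bounds differ by a factor of $\sqrt{\log N}$, and we do not know the exact order.
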